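# Exact Risk Bounds for Plug-in and Black-Box Estimation of Spectral Functionals in Continuous-Time Stationary Models

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary Gaussian process is observed on $[0,T]$, and its spectral density $f$ lies in a ball of the Hölder–Nikol'skii class $\mathbf H_p(\beta)$, where $1\le p\le2$ and $\beta>1/2$. We study estimation of $\Phi(f)$, uniformly over functionals whose derivative is bounded and $\delta$-Hölder on $L^p$, by methods that use $\Phi$ only through evaluations of $\Phi$ and $\Phi'$. We find the exact order of the minimax mean square risk of plug-in statistics. For $p=2$ it shows that Ginovyan's condition $\delta\ge1/(2\beta-1)$ is necessary for any plug-in statistic to be uniformly $\sqrt T$-consistent. We also find the exact order for estimators making between $2$ and $\exp(T^{\nu_0})$ evaluations, where $\nu_0$ is explicit and is positive for $p>1$. If $p<1+\delta<2$, further evaluations can improve the rate on a subclass of pointwise smooth densities. For a nonempty open set of parameters, efficient estimation on this subclass is possible but takes $\exp(T^{\nu_*+o(1)})$ evaluations, with an explicit $\nu_*>0$.

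**Keywords** Spectral functionals · Continuous-time stationary process · Plug-in estimator · Minimax lower bounds · Oracle complexity

**Mathematics Subject Classification** 62G05 · 62G20 · 62M15 · 60G10

## 1 Introduction

### 1.1 The Problem and Objectives

A nonlinear functional of an unknown function is usually estimated by evaluating it at a preliminary estimate, and then perhaps correcting the result by further evaluations. This paper determines the limits of such procedures for spectral functionals.

*The problem.* Let $\mathbf X_T=\{X(t),\,0\le t\le T\}$ be an observation of a centered real stationary Gaussian process with covariance function $\int e^{it\lambda}f(\lambda)\,d\lambda$. We wish to estimate $\Phi(f)$, where the derivative of $\Phi$ is Hölder of order $\delta$. How does the best possible risk depend on the number of times $\Phi$ is evaluated?

Ginovyan [5] considered densities in $\mathbf H_p(\beta)$. For linear functionals continuous in $L^p$, $p\le2$, his Theorem 3.3 gives risk of order $T^{-1}$ when $\beta>1/2$. For nonlinear functionals smooth in $L^2$, his Theorem 3.2 gives efficiency of an undersmoothed plug-in statistic under the condition $\delta\ge1/(2\beta-1)$. For plug-in estimation in other models see Goldstein and Messer [6] and Bickel and Ritov [2]. The latter exhibit a conflict between estimating a function well and estimating all its linear functionals well.

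In Gaussian white noise, with smoothness measured in $L^2$ and no restriction on the estimator, the efficiency threshold is $2\beta\delta=1$ (Ibragimov, Nemirovskii and Khas'minskii [7], Nemirovski [14]). Upper bounds in Banach spaces were obtained by Koltchinskii and Zhilova [11] and Koltchinskii and Li [10]; see also Chang and Kuchibhotla [4]. The remainder in [10, 11] is the $(1+\delta)$-th power of the error of a preliminary estimate, which in our scale again leads to $2\beta\delta=1$. Koltchinskii and Li describe the statistician's task as choosing finitely many data-dependent points at which to evaluate the functional and its derivatives. We know of no earlier lower bound that depends on the number of these points.

We measure the smoothness of $\Phi$ in $L^p$, as [5] does for linear functionals, and proceed as follows:

- We find the exact order of the minimax risk over all plug-in statistics.
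- We find the exact order for two evaluations, and show that $\exp(T^{\nu_0})$ adaptive evaluations do not improve it.
- On a subclass of pointwise smooth densities, and for an explicit range of faster rates, we find the exponent $\nu$ for which $\exp(T^{\nu+o(1)})$ evaluations are necessary and sufficient.

The lower bounds combine Nemirovski's bump functionals [14] with the device, familiar from oracle complexity [15], of hiding a bump from all queries. Lemma 4.5 determines how wide a bump can be hidden.

The upper bounds use a telescoping Taylor expansion, as Jourdain and Tse [9] do for empirical measures in total variation, and Maurey's sparsification (see [17]). Lemma 4.4 was suggested by the tensorization of the "less noisy" ordering of channels (see [12]).

### 1.2 The Model

Fix $1\le p\le2$, $0<\delta\le1$ and $\beta=r+\alpha>1/2$, where $r\in\mathbb N_0$ and $0<\alpha\le1$. Put
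$$s=1+\delta,\qquad s'=s/\delta,\qquad 1/q=1-1/p,\qquad \gamma=(1/p-1/s)_+,\qquad \kappa=1-2\gamma .$$

*Spectral densities.* Let $\Sigma$ be the set of spectral densities such that
$$\|f^{(i)}\|_{L^p(\mathbb R)}\le L\quad(0\le i\le r),\qquad \|f^{(r)}(\cdot+u)-f^{(r)}\|_{L^p(\mathbb R)}\le L|u|^\alpha .$$
This is a ball in the class $\mathbf\Sigma_p(\beta)$ of [5]. Its members may vanish, and may be unbounded if $\beta<1/p$. No Muckenhoupt condition is imposed.

Let $w(\lambda)=L/(2\pi(1+\lambda^2))$, and let $\Sigma^0\subset\Sigma$ consist of the spectral densities with
$$|f^{(i)}|\le w\quad(0\le i\le r),\qquad |f^{(r)}(\lambda+u)-f^{(r)}(\lambda)|\le w(\lambda)|u|^\alpha\quad(|u|\le1).$$

*Functionals.* Spectral densities are even, so from now on $L^p$, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $(0,\infty)$. Let $\mathcal F$ be the set of Fréchet differentiable $\Phi:L^p\to\mathbb R$ with
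$$\|\Phi'(u)\|_q\le1,\qquad \|\Phi'(u)-\Phi'(v)\|_q\le\|u-v\|_p^\delta .$$
For these functionals,
$$|\Phi(u+v)-\Phi(u)-\langle\Phi'(u),v\rangle|\le\|v\|_p^s. \tag{1.1}$$
For $p=2$ the Hölder condition is (3.4) of [5]. By the Hausdorff–Young inequality, any functional of the covariance function with a bounded $\delta$-Hölder derivative on $L^q(\mathbb R)$ is a multiple of a member of $\mathcal F$.

Section 2 defines the risks, Sect. 3 states the results, and Sect. 4 proves them. The letters $C,c,\eta$ denote positive constants. These, and all $O$- and $o$-terms, are uniform in $f$ and $\Phi$. We always take $T$ sufficiently large.

## 2 Preliminaries

**Definition 2.1** A *plug-in statistic* is $\Phi(\widehat f_T)$, where $\widehat f_T$ is an $L^p$-valued estimator, possibly randomized, that does not depend on $\Phi$.

**Definition 2.2** An *$N$-point estimator* is a measurable rule, possibly randomized, that does not depend on $\Phi$ and works as follows. Having seen $\mathbf X_T$, it chooses at most $N$ points $u_1,u_2,\ldots\in L^p$ in succession, and learns $\Phi(u_i)$ and $\Phi'(u_i)$ after each choice. It then returns a number $\widehat\Phi_T$.

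For a class $\Theta$ of spectral densities put
$$\Delta_T^2(N,\Theta)=\inf_{\widehat\Phi_T}\ \sup_{\Phi\in\mathcal F}\ \sup_{f\in\Theta}\ \mathbb E_f|\widehat\Phi_T-\Phi(f)|^2,$$
where the infimum is over $N$-point estimators. The infimum over plug-in statistics is denoted by $\Delta_T^2(\mathrm{pl},\Theta)$.

**Definition 2.3** An estimator is *efficient on $\Theta$* if
$$\limsup_{T\to\infty}\ \sup_{\Phi\in\mathcal F,\,f\in\Theta}\Big(T\,\mathbb E_f|\widehat\Phi_T-\Phi(f)|^2-2\pi\|f\Phi'(f)\|_2^2\Big)\le0 .$$

The subtracted term is the efficient variance of [5], written for the half-line.

## 3 Main Results

### 3.1 Plug-in Statistics

**Theorem 3.1** *If $\Sigma^0\subset\Theta\subset\Sigma$, then*
$$\Delta_T^2(\mathrm{pl},\Theta)\asymp T^{-1}+T^{-\frac{2s\beta}{2\beta+s\kappa}} .$$
*If $2\beta\delta>s\kappa$, there is a plug-in statistic that is efficient on $\Sigma$.*

**Corollary 3.1** *If $2\beta\delta<s\kappa$, then for every family $\{\widehat f_T\}$ there is a fixed $\Phi\in\mathcal F$ with*
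$$\limsup_{T\to\infty}\ T\sup_{f\in\Sigma^0}\mathbb E_f|\Phi(\widehat f_T)-\Phi(f)|^2=\infty .$$

*Remark 3.1* For $p=2$ we have $\kappa=1$, and $2\beta\delta<s$ means $\delta<1/(2\beta-1)$. So no choice of kernel or bandwidth, and no nonlinear spectral estimator, relaxes the smoothness condition of [5, Theorem 3.2] while keeping a risk of order $T^{-1}$ uniformly in $f$.

### 3.2 Estimators with Many Evaluations

Put
$$\rho_0=\frac{\beta}{2\beta+\kappa},\qquad \nu_0=\frac{1-s'\gamma}{2\beta+\kappa}.$$
Since $1-s'\gamma=\min(1,s'/q)$, we have $\nu_0>0$ for $p>1$ and $\nu_0=0$ for $p=1$.

**Theorem 3.2** *If $\Sigma^0\subset\Theta\subset\Sigma$, then uniformly in $2\le N\le\exp(T^{\nu_0})$,*
$$\Delta_T^2(N,\Theta)\asymp T^{-1}+T^{-2s\rho_0}.$$
*If $2\beta\delta>\kappa$, there is a two-point estimator that is efficient on $\Sigma$.*

For $p<s$ this threshold lies below the Hilbert space threshold $2\beta\delta=1$. The next theorem shows that it can be lowered further, and at what cost. For $p<s<2$ put
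$$\rho_*=\min\Big\{\frac{\beta+\gamma}{2\beta+1},\ \frac{\beta}{2\beta+s'/q}\Big\},\qquad
\nu(\rho)=s'\Big(\rho-\Big(\beta-\frac1q\Big)\frac{1-2\rho}{\kappa}\Big).$$
Then $\rho_0<\rho_*<1/2$, the function $\nu(\rho)$ is strictly increasing, and $\nu(\rho_0)=\nu_0$.

**Theorem 3.3** *Let $p<s<2$ and $\rho_0<\rho<\rho_*$. The following assertions hold:*

(a) $\Delta_T^2\big(\exp(T^{\nu(\rho)}),\Sigma^0\big)\ge c\,(T^{-1}+T^{-2s\rho})$.

(b) $\Delta_T^2\big(\exp(CT^{\nu(\rho)}\log T),\Sigma^0\big)\le C\,(T^{-1}+T^{-2s\rho})$.

(c) *If $2s\rho>1$, there is an $\exp(T^{\nu(\rho)})$-point estimator that is efficient on $\Sigma^0$.*

**Corollary 3.2** *Let $p<s<2$ and $1-\gamma\min(2s,s')<2\beta\delta<1-2\gamma$. Then*
$$\nu_*=\frac1{2\delta}-\frac{\beta-1/q}{\kappa}$$
*is positive. For $\nu>\nu_*$, some $\exp(T^\nu)$-point estimator is efficient on $\Sigma^0$. For $\nu<\nu_*$, the quantity $T\Delta_T^2(\exp(T^\nu),\Sigma^0)$ grows at least as a positive power of $T$.*

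*Example 3.1* Let $\delta=1/3$. For functionals smooth in $L^2$, the threshold is $\beta=2$ for plug-in statistics and $\beta=3/2$ for two-point estimators. For functionals smooth in $L^1$, these thresholds are $1$ and $3/4$. In the remaining range $1/2<\beta<3/4$, the $L^1$-smooth functionals can still be estimated efficiently on $\Sigma^0$, but this takes $\exp(T^{3/2-2\beta+o(1)})$ evaluations.

*Remark 3.2* The lower bounds cover one-step, jackknife and Monte Carlo bootstrap corrections within the stated budgets. They use only strictly positive smooth densities and functionals of the band $[0,1]$. They do not restrict methods that exploit a formula for a particular functional. We make no claim about $\rho\ge\rho_*$, or about parts (b) and (c) on the whole of $\Sigma$.

## 4 Proofs

### 4.1 Auxiliary Results

We use the Azuma–Hoeffding inequality and the Efron–Stein inequality $\operatorname{Var}H\le\sum_i\mathbb E\operatorname{Var}_iH$, where $\operatorname{Var}_i$ is the variance in the $i$-th independent argument of $H$ (see [3]). We also use that all moments of a *Gaussian quadratic*, meaning an $L^2$-limit of polynomials of degree at most two in jointly Gaussian variables, are equivalent [8, Chap. 5].

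Let $P_j$ be the orthogonal projection onto functions that are polynomials of degree at most $r$ on each dyadic interval of length $2^{-j}$. Its kernel is bounded by $C2^j$, and the $P_j$ are uniformly bounded on every $L^t$. We use the standard bounds
$$\|f-P_jf\|_p\le C2^{-j\beta}\ \text{ on }\Sigma,\qquad |f-P_jf|\le Cw\,2^{-j\beta}\ \text{ on }\Sigma^0. \tag{4.1}$$
Let $M_j$ be the step function equal, on each of these intervals, to the root mean square of $f$ there.

**Lemma 4.1** *For $f\in\Sigma$ and $p\le t\le2$ we have $\|M_j\|_t\le C$. Uniformly in $\|g\|_q\le1$, we have $\int g^2M_j^2\le C$, and $\int g^2|M_j^2-f^2|\to0$ as $j\to\infty$.*

*Proof* Put $[v]^p=\sum_{m\ge0}\|v\|_{L^2(m,m+1)}^p$. Both $\|M_j\|_p$ and $\|M_j\|_2$ are at most $[f]$. On the range of $P_j$ we have $[v]\le C2^{j(1/p-1/2)}\|v\|_p$. Summing over $v=(P_{j+1}-P_j)f$, and using (4.1) and $\beta>1/2$, gives $[f]\le C$.

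Let $1/p_1=1/p-1/2$. The embedding $\mathbf H_p(\beta)\subset\mathbf H_{p_1}(\beta_1)$ for $0<\beta_1<\beta-1/2$ [16, Sect. 6.3] gives $\|f\|_{p_1}\le C$ and $\|f(\cdot+u)-f\|_{p_1}\le C|u|^\eta$. Hence $f^2$ is bounded in $L^{p_1/2}$, and its local averages $M_j^2$ converge to it in that norm, uniformly in $f$. The exponents $p_1/2$ and $q/2$ are conjugate, so the remaining claims follow. □

We next split the sample in the frequency domain. Fix a small $\varepsilon>0$ and a real $\phi\in C_c^\infty(0,1)$ with $\int\phi^2=1$ and $\phi^2\le1+\varepsilon$. Constants in the upper bounds may depend on $\varepsilon$. Let $D=2^K\asymp T^\tau$, where $\tau<1$ is so close to one that $\tau\min(\beta,1)>1/2$ and $K$ exceeds the levels $J$ used below.

For an interval $G\subset[0,1]$ with $|G|\ge c/\log T$ and for $m\in\mathbb N_0$, let $\phi_m$ be the $L^2$-normalized copy of $\phi$ on $(m+G)/D$. Write $X(t)=\int e^{it\lambda}\mathcal Z(d\lambda)$ and put
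$$X_m(t)=\int e^{it\lambda}\phi_m(\lambda)\mathcal Z(d\lambda),\qquad
U_{G,m}=\frac1{(1-2\varepsilon)T}\int_{\varepsilon T}^{(1-\varepsilon)T}|X_m(t)|^2dt .$$
Let $Y_G$ equal $U_{G,m}$ on the cell $[m/D,(m+1)/D)$. Fix also a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

**Lemma 4.2** *Let $f\in\Sigma$ and $A=(1+\varepsilon)^2/(1-2\varepsilon)$.*

(a) *The $U_{G,m}$ are Gaussian quadratics, independent over $m$ and over disjoint intervals $G$.*

(b) $\operatorname{Var}\langle g,Y_G\rangle\le2\pi A\,|G|^{-2}T^{-1}\int g^2M_K^2$.

(c) *We have $\|\mathbb EY_G-f\|_p\le CT^{-1/2-\eta}$. On $\Sigma^0$, also $|\mathbb EY_G-f|\le CwT^{-1/2-\eta}$.*

(d) *Let $|G|\ge c$, $j\le K$ and $\xi=P_j(Y_G-\mathbb EY_G)$. Then $\mathbb E\|\xi\|_p^4\le C(2^j/T)^2$, and $\xi$ is a sum of independent centered terms $\xi_i$ with*
$$\sum_i\big(\mathbb E\|\xi_i\|_p^{2s}\big)^{1/2}\le C(2^{j\kappa}/T)^{s/2},\qquad \sum_i\mathbb E\langle g,\xi_i\rangle^2\le C\|g\|_q^2/T .$$

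(e) *There are statistics $Y_G^*$ of $\mathbf X_T$, constant on the same cells, such that $\mathbb E\|Y_G^*-Y_G\|_p^2=O(T^{-n})$ for every $n$.*

*Proof* The functions $\phi_m$ have disjoint supports in $(0,\infty)$. So the $X_m$ are independent circular Gaussian processes, which gives (a).

Circularity gives $\operatorname{Cov}(|X_m(t)|^2,|X_m(u)|^2)=|\mathbb EX_m(t)\overline{X_m(u)}|^2$. By Plancherel's theorem,
$$\operatorname{Var}U_{G,m}\le\frac{2\pi}{(1-2\varepsilon)T}\int\phi_m^4f^2\le\frac{2\pi AD}{|G|^2T}M_K^2(m/D).$$
Independence and the Cauchy–Schwarz inequality on each cell give (b). Since $\mathbb EU_{G,m}=\int\phi_m^2f$,
$$|\mathbb EY_G(\lambda)-f(\lambda)|\le\frac{2D}{|G|}\int_{|u|\le1/D}|f(\lambda+u)-f(\lambda)|\,du,$$
and (c) follows from the choice of $\tau$.

For (d), part (b) gives $\operatorname{Var}\xi(\lambda)\le C2^jT^{-1}M_j^2(\lambda)$. By equivalence of moments and Minkowski's inequality, for every measurable set $S$,
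$$\big(\mathbb E\|\xi1_S\|_p^4\big)^{1/4}\le C(2^j/T)^{1/2}\|M_j1_S\|_p .$$
If $s\le p$, take $\xi$ as the only term. If $s>p$, take the terms $\xi1_I$ over dyadic intervals $I$ of length $2^{-j}$, and use $\sum_I\|M_j1_I\|_p^s=2^{-js\gamma}\|M_j\|_s^s$ and Lemma 4.1. The last inequality in (d) is (b) applied to $P_jg$.

For (e), note that $X_m$ is the convolution of $X$ with a modulation of $B^{-1/2}\check\phi(v/B)$. Here $\check\phi$ is a Schwartz function and $B=D/|G|\le CT^\tau\log T$. Multiply this kernel by $\chi(|v|/(\varepsilon T))$ to define $X_m^*$, $U^*_{G,m}$ and $Y_G^*$. These use only $\mathbf X_T$.

Before modulation, the discarded part of the kernel and its derivative have $L^1$-norms $O(T^{-n})$ for every $n$. So, with $F=f*(1+\lambda^2)^{-1}$ and $\lambda$ in the $m$-th cell,
$$\mathbb E|X_m(t)-X_m^*(t)|^2\le CT^{-2n}F(\lambda),\qquad \mathbb E|X_m(t)|^2\le CBF(\lambda).$$
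The root mean square of $U^*_{G,m}-U_{G,m}$ is therefore at most $CT^{-n}B^{1/2}F(\lambda)$. Since $\|F\|_p\le C$, Minkowski's inequality gives (e). □

**Lemma 4.3** *Let $\xi=\sum\xi_i$ be a mean square convergent sum of independent centered elements of $L^p$, and let $(\xi_i')$ be an independent copy of $(\xi_i)$. For $\Phi\in\mathcal F$ and nonrandom $g_0\in L^q$, put*
$$H=\Phi(f+\xi)-\Phi(f)-\langle g_0,\xi\rangle,\qquad \Gamma=\Phi'(f+\xi)-g_0 .$$
*Then*
$$|\mathbb EH|\le\sum_i\mathbb E\|\xi_i\|_p^s,\qquad \mathbb E\operatorname{Var}_iH\le4\,\mathbb E\langle\Gamma,\xi_i'\rangle^2+6\,\mathbb E\|\xi_i\|_p^{2s}.$$

*Proof* Add the $\xi_i$ one at a time and apply (1.1). Each linear term has mean zero, which proves the first bound.

Let $\Gamma_i=\Phi'(f+\xi-\xi_i)-g_0$. Comparing $H$ with its value at $\xi_i=0$ gives
$$\mathbb E\operatorname{Var}_iH\le2\mathbb E\langle\Gamma_i,\xi_i\rangle^2+2\mathbb E\|\xi_i\|_p^{2s}.$$
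By independence we may replace $\xi_i$ by $\xi_i'$ in the first term. Now use $\|\Gamma-\Gamma_i\|_q\le\|\xi_i\|_p^\delta$ and $\mathbb E\|\xi_i\|_p^{2\delta}\,\mathbb E\|\xi_i\|_p^2\le\mathbb E\|\xi_i\|_p^{2s}$. □

The next lemma allows noisy observations of all coordinates of a vector to replace a sparse random approximation of it.

Let $y_e$ be finitely many independent variables with means $x_e$, where $|x_e|\le a_e$. Given $0<\mu_e<1$, put $h_e=2a_e/\mu_e$ and
$$v_e(0\mid y)=1-\mu_e,\qquad v_e(\pm h_e\mid y)=\frac{\mu_e}2\Big(1\pm\frac y{2a_e}\Big),\qquad \zeta_e=\frac{\mu_e\operatorname{Var}y_e}{a_e^2}.$$
Let $Z_e$ be independent variables with laws $v_e(\cdot\mid x_e)$. Then
$$\mathbb EZ_e=x_e,\qquad \zeta_e\,\mathbb EZ_e^2=4\operatorname{Var}y_e. \tag{4.2}$$
Let $V$ be a sequence of further independent random elements, independent of $(y,Z)$, and set $\zeta_i=1$ for its coordinates. For $H=H(Z,V)$ define
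$$\mathcal MH=\sum_zH(z,V)\prod_ev_e(z_e\mid y_e).$$
The weights may be negative. They sum to one and do not involve the unknown $x_e$.

**Lemma 4.4** *If all $\zeta_e\le1$, then*
$$\mathbb E(\mathcal MH)^2\le\mathbb EH^2,\qquad \mathbb E(\mathcal MH)^2\le(\mathbb EH)^2+\sum_i\zeta_i\,\mathbb E\operatorname{Var}_iH,$$
*where $i$ runs over the coordinates of $(Z,V)$.*

*Proof* For a single coordinate, $\mathcal MH$ is affine in $y$, with mean $\mathbb EH$ and slope $\mu(H(h)-H(-h))/(4a)$. Each of $\pm h$ has probability at least $\mu/4$, so $\operatorname{Var}H\ge\mu(H(h)-H(-h))^2/8$. Hence $\operatorname{Var}\mathcal MH\le\zeta\operatorname{Var}H$.

In general, $\mathcal M$ is therefore a tensor product of mean-preserving $L^2$-contractions. This gives the first bound, and also $\mathbb E\operatorname{Var}_i\mathcal MH\le\zeta_i\mathbb E\operatorname{Var}_iH$. The Efron–Stein inequality gives the second. □

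We now construct the densities for the lower bounds. Fix nonnegative $k,\psi\in C_c^\infty(0,1)$ of unit $L^2$-norm. The transform $\hat k(\lambda)=\int e^{-it\lambda}k(t)\,dt$ has no zeros on $[-1,1]$. For $d\in\mathbb N$, $0<a\le c_0d^{-\beta}$ and $\omega\in\{-1,1\}^d$, put
$$f_0=c_1(w+|\hat k|^2),\qquad \psi_l(\lambda)=\psi(d|\lambda|-l+1),\qquad f_\omega=f_0+a\sum_{l=1}^d\omega_l\psi_l .$$
Choose $c_1$, and then $c_0\le1$, so small that $f_\omega\in\Sigma^0$ and $f_\omega-f_0=c_1|\hat k|^2h_\omega$, where $|h_\omega|\le1/8$ and $h_\omega=0$ outside $[-1,1]$. Let $\omega$ be uniformly distributed, and let $X$ have spectral density $f_\omega$ given $\omega$. We write $|z|_t$ for the $\ell_t$-norm on $\mathbb R^d$.

**Lemma 4.5** *There is $C_0\ge1$ such that the following hold whenever $a\sqrt{T/d}\le\vartheta\le1$. The vectors $z,z_i$ are arbitrary, possibly randomized, functions of $\mathbf X_T$.*

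(a) *If $|z|_s\le R$, then $\mathbb E\,z\cdot\omega\le C_0\vartheta d^{1/s'}R$.*

(b) *If $n:=\vartheta^{s'}d\ge1$ and $N\le e^n$, then with probability at least $3/4$,*
$$z_i\cdot\omega\le C_0\vartheta d^{1/s'}|z_i|_s\quad\text{for all }i\le N .$$

*Proof* Let $W$ be the centered Gaussian process indexed by $L^2(-1,T)$ with covariance form
$$(u,A_\omega v)=\frac1{2\pi}\int_{\mathbb R}\hat u\,\overline{\hat v}\,(1+h_\omega).$$
We can realize $\mathbf X_T$ as the sum of $\sqrt{2\pi c_1}\,W(k(t-\cdot))$ and an independent process with spectral density $c_1w$. Let $\mathcal G$ be generated by $W$, this second process and the randomization.

Let $\omega'$ differ from $\omega$ only in coordinate $l$. The operator $A_{\omega'}-A_\omega$ has a convolution kernel, so
$$\|A_{\omega'}-A_\omega\|_{HS}^2\le\frac{T+1}{2\pi}\int_{\mathbb R}(h_{\omega'}-h_\omega)^2\le C\vartheta^2 .$$
The eigenvalues $t_i$ of $A_\omega^{-1/2}(A_{\omega'}-A_\omega)A_\omega^{-1/2}$ thus satisfy $|t_i|\le1/2$ and $\sum t_i^2\le C\vartheta^2$. Under $\omega$, the log-likelihood ratio of the two laws of $W$ is
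$$\ell=\frac12\sum_i\Big(\frac{t_i}{1+t_i}\mathcal N_i^2-\log(1+t_i)\Big),$$
with independent standard normal $\mathcal N_i$. Its mean and variance are $O(\vartheta^2)$, so $\mathbb E|\ell|^{s'}\le C\vartheta^{s'}$.

The conditional mean of $\omega_l$ given $\mathcal G$ and all other signs has modulus $|\tanh(\ell/2)|$. By Jensen's inequality, the variables $\bar\omega_l=\mathbb E(\omega_l\mid\mathcal G,\omega_1,\dots,\omega_{l-1})$ satisfy $\mathbb E|\bar\omega_l|^{s'}\le C\vartheta^{s'}$. Hence
$$\mathbb E|\bar\omega|_{s'}\le C\vartheta d^{1/s'}. \tag{4.3}$$
Since $\mathbb E\,z\cdot\omega=\mathbb E\,z\cdot\bar\omega$, Hölder's inequality proves (a).

For (b) we split $z$ in the way usual for Rademacher sums [13]. Write $z=z'+z''$, where $z'$ keeps the coordinates exceeding $n^{-1/s}|z|_s$ in modulus. Then
$$|z'|_1\le n^{1/s'}|z|_s,\qquad \sqrt n\,|z''|_2\le n^{1/s'}|z|_s .$$
Given $\mathcal G$, the $\omega_l-\bar\omega_l$ are martingale differences with conditional ranges of length $2$. By the Azuma–Hoeffding inequality, $z''\cdot(\omega-\bar\omega)\le3\sqrt n|z''|_2$ except with probability $e^{-9n/2}$. So, except with probability $Ne^{-9n/2}\le1/8$,
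$$z_i\cdot(\omega-\bar\omega)\le5n^{1/s'}|z_i|_s\quad\text{for all }i.$$
By (4.3), $|\bar\omega|_{s'}\le8Cn^{1/s'}$ except with probability $1/8$. These two bounds give (b). □

### 4.2 Proofs of the Lower Bounds

Let $a\sqrt{T/d}\le\vartheta\le\vartheta_0:=1/(8C_0)$, and put $R=d^{1/s}/(4C_0\vartheta)\ge2d^{1/s}$. Define $x:L^p\to\mathbb R^d$ by $x_l(u)=(d/a)\langle u-f_0,\psi_l\rangle$, so that $x(f_\omega)=\omega$. Hölder's inequality gives $|x(u)-x(v)|_p\le Ca^{-1}d^{1/p}\|u-v\|_p$. Therefore
$$|x(u)-x(v)|_s\le\frac Ca\,d^{1/s+\gamma}\|u-v\|_p,\qquad \frac{|(x(u)-x(v))\cdot\omega|}d\le\frac Ca\|u-v\|_p . \tag{4.4}$$

Say that a functional $F$ has *scale* $\sigma$ if $|F|\le1$, $\|F'\|_q\le C/\sigma$, and $F'$ has $\delta$-Hölder constant at most $C\sigma^{-s}$. If $\sigma\le C$, then $c\sigma^sF\in\mathcal F$. A product of two such functionals has the smaller of their scales.

The gradient of $|y|_s^s$ is $s(\operatorname{sgn}y_l\,|y_l|^\delta)_l$, which is $\delta$-Hölder from $\ell_s$ to $\ell_{s'}$ with constant at most $2s$. So $\chi(|y|_s^s)$ has a bounded $\delta$-Hölder derivative on $\ell_s$, uniformly in $d$. By (4.4), the functionals
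$$F_0(u)=\chi\big(|x(u)|_s^s/R^s\big),\qquad F_\omega(u)=1-\chi\big(x(u)\cdot\omega/d\big)$$
have scales $\sigma_0=ad^{-\gamma}/\vartheta$ and $a$, respectively. Both equal $1$ at $f_\omega$.

*The term $T^{-1}$.* Take $d=1$, $\vartheta=\vartheta_0$, $a=\vartheta_0T^{-1/2}$ and $\Phi=ca\,x_1\in\mathcal F$. By Lemma 4.5(a), the sign of any estimator of $\Phi(f_\omega)=ca\omega_1$ is wrong with probability at least $7/16$. The risk is therefore at least $c/T$.

*Lower bound in Theorem 3.1.* Take $d=\lceil T^{s/(2\beta+s\kappa)}\rceil$, $a=c_0d^{-\beta}$ and $\vartheta=a\sqrt{T/d}$. Then $\vartheta\to0$ and $\sigma_0^s=(d^\kappa/T)^{s/2}\asymp a$. Put $z=x(\widehat f_T)$.

If $\mathbb P(|z|_s>R)\ge1/2$, the plug-in statistic for $c\sigma_0^sF_0$ has error $c\sigma_0^s$ with probability at least $1/2$. Otherwise Lemma 4.5(a) gives
$$\mathbb E\big[(1-z\cdot\omega/d)\,1\{|z|_s\le R\}\big]\ge\tfrac12-\tfrac14 .$$
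Then the affine functionals $ca\,x(\cdot)\cdot\omega/d\in\mathcal F$ have mean absolute error at least $ca/4$, on average over $\omega$. In both cases the maximal risk is at least $ca^2$, as required.

*Lower bounds in Theorems 3.2 and 3.3.* We first show that if $\vartheta^{s'}d\ge1$, then
$$\Delta_T^2\big(\exp(\vartheta^{s'}d),\Sigma^0\big)\ge c\sigma^{2s},\qquad \sigma=a\min(1,d^{-\gamma}/\vartheta). \tag{4.5}$$
The functionals $\pm\Phi_\omega=\pm c\sigma^sF_0F_\omega$ belong to $\mathcal F$. Run the estimator on the zero functional. Its points $u_i$ then depend only on the data and the randomization. By Lemma 4.5(b), with probability at least $3/4$ each of them satisfies
$$|x(u_i)|_s>R\quad\text{or}\quad x(u_i)\cdot\omega\le d/4.$$
On this event $\Phi_\omega$ vanishes near every $u_i$. By induction on $i$, the runs on $\Phi_\omega$ and $-\Phi_\omega$ choose these same points and return the same number. The two targets are $\pm c\sigma^s$, so averaging over $\omega$ and the sign proves (4.5).

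For Theorem 3.2, take $d=\lceil BT^{1/(2\beta+\kappa)}\rceil$, $a=c_0d^{-\beta}$ and $\vartheta=\min(\vartheta_0,d^{-\gamma})$. If the constant $B$ is large, then $a\sqrt{T/d}\le\vartheta$ and $\vartheta^{s'}d\ge T^{\nu_0}$. Also $\sigma=a\asymp T^{-\rho_0}$.

For Theorem 3.3(a), put $b=(1-2\rho)/\kappa$ and $t=b(\beta+\frac12)-\frac12$. The inequalities $\rho_0<\rho<(\beta+\gamma)/(2\beta+1)$ and the identity $\gamma+1/q=1/s'$ give
$$t>0,\qquad b\beta<\rho,\qquad \nu(\rho)=b-s't . \tag{4.6}$$
Take $d=\lceil T^b\rceil$, $a=c_0d^{-\beta}$ and $\vartheta=T^{-t}$. Then $a\sqrt{T/d}\le\vartheta\le\vartheta_0$, $\vartheta^{s'}d\ge T^{\nu(\rho)}$ and $\sigma\asymp T^{-\rho}$. Now apply (4.5). □

### 4.3 Proofs of the Upper Bounds and Corollaries

Write $g=\Phi'(f)$. For each small $\varepsilon$ we construct an estimator whose leading term has variance at most
$$T^{-1}\big(2\pi\|fg\|_2^2+O(\varepsilon)+o(1)\big), \tag{4.7}$$
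where the constant in $O(\varepsilon)$ does not depend on $\varepsilon$. Whenever the remainder has mean square $o(T^{-1})$, letting $\varepsilon\to0$ slowly enough gives an efficient estimator.

*Upper bound in Theorem 3.1.* Let $Y=Y_{[0,1]}$ and $\widehat f_T=P_JY^*$, where $2^J\asymp T^b$ and $0<b<1$. By Lemma 4.2(e) we may replace $Y^*$ by $Y$. Put $\xi=P_J(Y-\mathbb EY)$. By (4.1) and Lemma 4.2(c),
$$\Phi(P_JY)-\Phi(f)=\langle g,\xi\rangle+H+O(2^{-J\beta})+o(T^{-1/2}),$$
with $H$ as in Lemma 4.3 for $g_0=g$. That lemma, Lemma 4.2(d) and the Efron–Stein inequality give
$$\mathbb EH^2\le C(2^{J\kappa}/T)^s+CT^{-1}(2^J/T)^\delta .$$
Since $P_J$ is an orthogonal projection on each dyadic interval, $\int(P_Jg)^2M_J^2\le\int g^2M_J^2$. Lemmas 4.1 and 4.2(b) therefore give (4.7) for $\langle g,\xi\rangle$.

If $2\beta\delta\le s\kappa$, take $b=s/(2\beta+s\kappa)$, which gives the stated rate. Otherwise take $1/(2\beta)<b<\min\{1,s/(2\beta+s\kappa)\}$, which makes the remainder negligible. □

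*Upper bound in Theorem 3.2.* Let $Y,Y_0,Y_1$ correspond to disjoint intervals of lengths $1-\varepsilon$, $\varepsilon/3$, $\varepsilon/3$. For levels $j_1\le J$ put $P=P_J$, $\widehat g=\Phi'(P_{j_1}Y_1)$ and
$$\Psi(v)=\Phi(v)+\langle\widehat g,PY-v\rangle+\langle\Phi'(v),Y-PY\rangle .$$
Let $\tilde f$ be independent of $(Y,Y_1)$, and put $\xi=\tilde f-\mathbb E\tilde f$. Applying (1.1) at $\tilde f$ with increment $f-Pf$, we obtain
$$\Psi(\tilde f)-\Phi(f)=\langle g,Y-\mathbb EY\rangle+H_1+H_2+H_3, \tag{4.8}$$
where
$$\begin{aligned}
H_1&=\Phi(f+\xi)-\Phi(f)-\langle\widehat g,\xi\rangle,\\
H_2&=\big\langle P(\widehat g-g)+(1-P)(\Phi'(\tilde f)-g),\ Y-\mathbb EY\big\rangle,\\
|H_3|&\le C2^{-Js\beta}+C\|\mathbb E\tilde f-Pf\|_p+o(T^{-1/2}).
\end{aligned}$$
The leading term satisfies (4.7).

Now take $j_1=J$, $2^J\asymp T^{1/(2\beta+\kappa)}$ and $\tilde f=PY_0$. Then $\Psi(\tilde f)$ uses two points. The expected $L^p$-norms of $\xi$, $\tilde f-f$ and $P_{j_1}Y_1-f$ are $O(T^{-\eta})$. Since $\Phi'$ is bounded and Hölder, it follows, with a new $\eta$, that
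$$\mathbb E\big(\|\widehat g-g\|_q^2+\|\Phi'(\tilde f)-g\|_q^2+\|\Phi'(f+\xi)-\widehat g\|_q^2\big)\le CT^{-\eta}. \tag{4.9}$$
Conditioning on $(\tilde f,Y_1)$ gives $\mathbb EH_2^2=o(T^{-1})$. Conditioning on $Y_1$ and using Lemmas 4.2(d) and 4.3 gives $\mathbb EH_1^2\le CT^{-2s\rho_0}+o(T^{-1})$. The same bound holds for $H_3^2$.

It remains to pass to the starred functions. Let $\mathcal E$ be the sum of the three $L^p$-errors. The estimator changes by at most $C\mathcal E+C\min(1,\mathcal E^\delta)(\|Y\|_p+\|Y_0\|_p)$. By Lemma 4.2(e), and part (d) with $j=K$, this is negligible in mean square. □

*Proof of Theorem 3.3(b), (c).* Write $\nu=\nu(\rho)$. With $b,t$ as in (4.6), take $2^{j_1}\asymp T^b$ and $2^J\asymp T^{\rho/\beta}$, so that $j_1\le J$. We keep $Y,Y_0,Y_1$ and $\Psi$, and apply Lemma 4.4 to the levels between $j_1$ and $J$.

*Step 1: reduction to the unstarred functions.* Let $\Lambda=\lceil T\rceil$. In each $Y_G$ and $Y_G^*$ that is used, add an independent $N(0,T^{-6})$ variable on every cell in $[0,\Lambda)$, and set the function to zero beyond $\Lambda$.

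On $\Sigma^0$, Lemma 4.2(a)–(d) remains true with $M_j+CwT^{-1/2}$ in place of $M_j$, and with the pointwise bound in (c) restricted to $[0,\Lambda)$. Indeed, the added variance is at most $Cw^2/T^2$, and $\|w1_{[\Lambda,\infty)}\|_p\le C/T$.

The total variation distance between the starred and unstarred families is now at most $T^3\sum\mathbb E|U^*_{G,m}-U_{G,m}|$, which is smaller than any power of $T^{-1}$. We truncate the final estimator to the interval with endpoints $\Phi(0)\pm\|w\|_p$, which contains $\Phi(f)$. The loss is then bounded, so it suffices to analyze the unstarred version.

*Step 2: the sparse variables.* For $j_1\le j<J$, the range of $P_{j+1}-P_j$ has an orthonormal basis with $r+1$ functions $e$ on each dyadic interval of length $2^{-j}$, satisfying $|e|\le C2^{j/2}$ (Alpert [1]). Divide this basis into $r+1$ layers, each consisting of functions with disjoint supports. Give each layer its own interval $G$, of length $\asymp1/\log T$, in the unused part of $[0,1]$.

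For $e$ supported in $[0,\Lambda]$, put $y_e=\langle e,Y_G\rangle$, and let $w_e$ be the value of $w$ at the left end of the dyadic interval of $e$. The $y_e$ are independent. By (4.1), Lemma 4.2 and $\rho<1/2$,
$$|\mathbb Ey_e|\le a_e:=Cw_e2^{-j(\beta+1/2)},\qquad \operatorname{Var}y_e\le Cw_e^2\,T^{-1}\log^2T .$$
Set
$$k_j=(1+j-j_1)^{2/\delta}\big(T^\rho2^{j(1/q-\beta)}\big)^{s'},\qquad \mu_e=k_j2^{-j}w_e/w(0).$$
Then
$$c\le k_j\le CT^{1-\eta}2^{-2j\beta},\qquad \sum_jk_j\le CT^\nu . \tag{4.10}$$
The lower bound follows from $j\le J$, and the bound on the sum follows from $\beta>1/q$. For the middle bound, $k_j2^{2j\beta}/T$ is geometric in $j$ up to a power of $\log T$, so it suffices to check the two ends. At $j_1$ its exponent in $T$ is $-(s'-2)t<0$. At $J$ it is $\rho(2\beta+s'/q)/\beta-1$, which is negative because $\rho<\rho_*$.

By (4.10) and $t>0$, we have $\mu_e<1$ and $\zeta_e\le1$. Let $Z_e$ be as in Lemma 4.4, and put
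$$\tilde f=P_{j_1}Y_0+\sum_eZ_ee,\qquad \xi_e=(Z_e-\mathbb EZ_e)e .$$
The projections onto the layers are uniformly bounded on $L^p$. Hence $\|\mathbb E\tilde f-Pf\|_p\le CT^{-1/2-\eta}\log T$.

At level $j$ we have $\sum\mu_e\le Ck_j$ and $h_e\|e\|_p\le C2^{j(1/q-\beta)}/k_j$. So for $m\in\{1,s,2s\}$,
$$\sum_{e\text{ at level }j}\mathbb E\|\xi_e\|_p^m\le Ck_j^{1-m}2^{jm(1/q-\beta)}.$$
Summing over $j$ gives
$$\sum_e\mathbb E\|\xi_e\|_p\le CT^{-\eta},\qquad \sum_e\mathbb E\|\xi_e\|_p^s\le CT^{-s\rho},\qquad \sum_e\mathbb E\|\xi_e\|_p^{2s}\le CT^{-2s\rho}. \tag{4.11}$$
In particular, (4.9) holds for this $\tilde f$. For nonrandom $\Gamma\in L^q$, identity (4.2) and the Cauchy–Schwarz inequality within each layer give
$$\sum_e\zeta_e\mathbb E\langle\Gamma,\xi_e\rangle^2\le4\sum_e\langle\Gamma,e\rangle^2\operatorname{Var}y_e\le CT^{-1}\log^3T\;\|\Gamma\|_q^2 . \tag{4.12}$$

*Step 3: the estimator.* The variables $Z_e$ are not observed, but $\mathcal M\Psi(\tilde f)$ can be computed from $Y,Y_0,Y_1$ and the $y_e$. Apply $\mathcal M$ to (4.8). The leading term is unchanged. By the first inequality of Lemma 4.4, $\mathcal MH_2$ and $\mathcal MH_3$ have mean squares at most $CT^{-2s\rho}+o(T^{-1})$.

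For $\mathcal MH_1$, condition on $Y_1$ and combine the second inequality of Lemma 4.4 with Lemma 4.3. The terms coming from $Y_0$ are controlled by Lemma 4.2(d), because $2^{j_1\kappa}/T\asymp T^{-2\rho}$. The other terms are controlled by (4.11) and (4.12). Together with (4.9), this gives
$$\mathbb E(\mathcal MH_1)^2\le CT^{-2s\rho}+CT^{-1-\eta}\log^3T .$$

*Step 4: the number of evaluations.* Let $n=\lceil6\sum\mu_e+T^\nu\rceil\le CT^\nu$. By Chernoff's bound, more than $n$ of the $Z_e$ are nonzero with probability at most $2^{-n}$. On that event, replace $\Psi(\tilde f)$ by $\Phi(0)$ before applying $\mathcal M$.

We have $|\Psi(\tilde f)-\Phi(0)|\le C(\|Y\|_p+\|Y_0\|_p+T^C)$, the vector $Z$ is independent of $(Y,Y_0)$, and $\nu>0$. By the first inequality of Lemma 4.4, the replacement is negligible in mean square.

There are at most $CT^2$ indices $e$. The resulting estimator therefore uses at most $(CT^2)^n+2\le\exp(CT^\nu\log T)$ points, which proves (b).

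For (c), apply the construction with an exponent $\rho'$ such that $\max\{\rho_0,1/(2s)\}<\rho'<\rho$. The remainder has mean square $o(T^{-1})$, and for each fixed $\varepsilon$ the number of points is eventually below $\exp(T^{\nu(\rho)})$. □

*Proof of Corollary 3.1.* The functionals with $\Phi(0)=0$ and a bounded $\delta$-Hölder derivative form a Banach space, whose unit ball is $\mathcal F$ modulo constants. Consider the sets of $\Phi$ such that $T\,\mathbb E_f|\Phi(\widehat f_T)-\Phi(f)|^2\le m$ for all $T\ge m$ and $f\in\Sigma^0$, where $m\in\mathbb N$. They are convex and symmetric, and closed by Fatou's lemma. If the corollary failed, they would cover the space. By Baire's theorem one of them would contain a ball about zero, contradicting Theorem 3.1. □

*Proof of Corollary 3.2.* The hypothesis says exactly that $\rho_0<1/(2s)<\rho_*$. Moreover $\nu_*=\nu(1/(2s))>\nu_0\ge0$. Apply Theorem 3.3(c) with $\rho$ slightly above $1/(2s)$, and Theorem 3.3(a) with $\rho$ slightly below it. □
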